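\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}[1][Proof]{\noindent{\em #1.}\ }{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hP}{\widehat\Phi}
\begin{document}

\title{Survey Propagation as an Euler Characteristic:\\
the Non-Concave Branch of Hyper Vertex Cover at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complexity curve that the cavity method gives for Hyper Vertex Cover has a concave and a non-concave branch, which meet at a cusp. The non-concave branch cannot be the entropy of any family of states. We construct a cell complex whose connected components are the clusters of covers of at most a given size, and we study its Euler characteristic on random regular hypergraphs with any test degree $K\ge2$ and sufficiently large variable degree $L$. We prove that the generating function of the Euler characteristics has the survey propagation free energy whenever the parameter $y$ lies between a constant and $(1-\epsilon)\ln L$. This range extends on both sides of the cusp, which is at $y\simeq2\ln\ln L$. On the corresponding part of the concave branch, the Euler characteristic is positive and its growth rate is the complexity. In an interval of densities beyond the cusp, it oscillates in sign and grows at a larger rate, given by the same equations at complex $y$. These limits hold in probability, and they give exponential lower bounds on the total Betti number of the space of covers.
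\end{abstract}

\maketitle

\section{Introduction and motivation}

Hyper vertex cover (HVC), also called hitting set, is a basic covering problem. An instance has $N$ variables and $M$ tests, each test being attached to $K$ variables. A cover is a set of {\em active} variables that meets every test. We consider random regular instances, in which each variable belongs to $L$ tests.

M\'ezard and Tarzia~\cite{MT} studied this ensemble with the zero-temperature cavity method~\cite{MP}, extending the analysis of ordinary vertex cover~\cite{WZ}. Their survey propagation (SP) equations give a potential $\Phi(y)$, and its Legendre transform is a curve $(\rho(y),\Sigma(y))$. The complexity $\Sigma$ is read as the entropy of the metastable states with a density $\rho$ of active variables. As $y$ decreases the curve rises to a cusp, at $y=y_d$ and $\rho=\rho_d$, and then turns back along a non-concave branch. The meaning of this branch is left open in Ref.~\cite{MT}, and the curve does not continue to densities above $\rho_d$.

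No improvement in the definition of a state can settle this question. If the numbers $\mathcal N_A$ are non-negative, then $\ln\sum_A\mathcal N_Ae^{-yA}$ is convex in $y$, whereas $\Phi''<0$ on the non-concave branch.

In this paper we show that SP computes a signed count. We construct a cell complex $\X_A$ whose components are the clusters of covers of size at most $A$, and we consider its Euler characteristic $\chi(\X_A)$. For every $K\ge2$, every $\epsilon\in(0,1)$ and all large enough $L$, we prove three facts about typical instances. First, the series $\sum_A\chi(\X_A)e^{-yA}$ has growth rate $\Phi(y)$ for all $y$ between a constant and $(1-\epsilon)\ln L$, on both branches. Second, on the concave part of this range $\chi(\X_A)=e^{N\Sigma+o(N)}$. Third, in an interval above $\rho_d$ the sign of $\chi(\X_A)$ oscillates with $A$, and its modulus is given by a complex solution of the SP equations. The cusp is therefore the point where two real saddle points merge and leave the real axis.

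The rigorous results that we know concern the other end of the curve. Ding, Sly and Sun~\cite{DSS} proved the predicted minimal density for $K=2$ and large $L$ by counting frozen configurations. Bennett and Frieze~\cite{BF} found the leading order of the largest inactive set for fixed $K$ and large $L$, and Moore~\cite{Moore} determined when density $1/K$ is attained. High-lying states are expected to be unstable towards further replica symmetry breaking~\cite{MPR}, and an instability of this kind has been proved in a related model~\cite{BSZ}. We know of no earlier theorem on the cusp or the non-concave branch of a diluted model.

Several ideas used here come from earlier work. SP was written as belief propagation for a model with positive weights in Refs.~\cite{BZ,MMW}. Closest to our construction, Kroc, Sabharwal and Selman~\cite{KSS} estimated the number of clusters of a satisfiable problem by applying belief propagation to an alternating sum. That setting has no energy variable, and hence no parameter $y$. In continuous spin glasses, signed counts of stationary points are classical~\cite{signed}, and Auffinger and Ben Arous~\cite{ABA} showed that the mean Euler characteristic of sublevel sets oscillates above a threshold energy. To pass from averages to typical instances we use the small subgraph conditioning of Robinson and Wormald~\cite{RW,Janson}, here with complex weights.

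Sec.~\ref{sec:def} defines the space of covers, and Sec.~\ref{sec:res} states the results. In Sec.~\ref{sec:ann} we average over the hypergraph and find the SP saddle point. Sec.~\ref{sec:conc} controls the fluctuations at complex $y$, and Sec.~\ref{sec:micro} returns to fixed density. Sec.~\ref{sec:concl} discusses the results and their limits.

\section{The space of covers: definition and statistical physics formulation}\label{sec:def}

Regard the factor graph $\Gamma$ as a topological space, with a node for each variable and each test, and a segment for each edge. The {\em star} of a test consists of its node, its $K$ edges and their endpoints.

A configuration is a finite set of tokens at distinct points of $\Gamma$, each with a height in $(0,1]$. A token is {\em full} if its height is $1$, and {\em partial} otherwise. Let $\X_A$ be the set of configurations with at most $A$ tokens such that every star contains a full token. We identify a configuration with the subset of $\Gamma\times[0,1]$ made of $\Gamma\times\{0\}$ and a vertical segment of the given height at each token, and we use the Hausdorff topology. Thus tokens can slide and fade away, and when two of them meet the higher one survives.

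Call two covers of size at most $A$ adjacent if they differ by one {\em flip} or one {\em exchange}. A flip adds or removes an active variable. An exchange removes an active variable whose removal uncovers exactly one test, and activates another variable of that test. The connected classes are the {\em clusters}.

For a set $R$ of tests, let $\partial R$ be the set of their variables. For a set $S$ of variables, let $e(S)$ be the number of tests with all their variables in $S$. Define
\begin{equation}\label{eq:Z}
Z(z)=\sum_R(-1)^{|R|}(1-z)^{|\partial R|-(K-1)|R|}.
\end{equation}

\begin{prop}\label{prop:top}
For every instance, $\X_A$ is a finite CW complex whose components correspond bijectively to the clusters of covers of size at most $A$. For $0<|z|<1$,
\begin{equation}\label{eq:gf}
(1-z)\sum_{A\ge0}\chi(\X_A)z^A=Z(z)=z^N\,\Xi,\qquad \Xi=\sum_S\nu^{|S|}(1-\beta)^{e(S)},
\end{equation}
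where $\nu=(1-z)/z$ and $\beta=(1-z)^{1-K}$. If $\Gamma$ is a forest, then $Z(z)=z^{A_{\min}}$, where $A_{\min}$ is the minimal size of a cover.
\end{prop}

\begin{pf}
A cell is specified by the state of each node (empty, partial or full) and by the sequence of partial and full tokens inside each edge. Its dimension is the number of tokens inside edges plus the number of partial tokens. Positions and heights parametrize it by a product of open simplices and intervals. The parametrization extends continuously to the closed product, and sends the boundary to cells of lower dimension. It does not increase the number of tokens there, and it preserves the covering condition because stars are closed. This gives the CW structure.

A $0$-cell is a set of nodes. Replacing each of its test nodes by a variable of that test gives a cover, joined to the $0$-cell by a path. Changing one of these choices amounts to an exchange or to at most two flips, so the cluster of the cover is well defined. Along a $1$-cell one token fades at a node or slides along an edge, and the two ends give the same cluster. Conversely, every flip or exchange is realized by a path in $\X_A$. This proves the statement on components.

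As a formal series, the left side of~(\ref{eq:gf}) is the sum of $(-1)^{\dim}z^{\#\mathrm{tokens}}$ over all cells. Impose the covering condition by inclusion and exclusion over a set $R$ of stars in which full tokens are forbidden. The sum then factorizes. Outside these stars a node contributes $1-z+z=1$ and an edge contributes $\sum_k(z-z)^k=1$. Inside them a node contributes $1-z$ and an edge contributes $\sum_kz^k=(1-z)^{-1}$. The stars contain $|R|+|\partial R|$ nodes and $K|R|$ edges, which gives $Z(z)$. The only possible pole of $Z$ is $z=1$, so the series converges for $|z|<1$. For the second equality, write $(1-\beta)^{e(S)}=\sum_{R:\,\partial R\subset S}(-\beta)^{|R|}$ and sum over $S$.

A forest with at least one test has a test $a$ all of whose variables, except possibly one variable $i$, belong to no other test. Pair $R\not\ni a$ with $R\cup\{a\}$ in~(\ref{eq:Z}). The pair cancels if $i\in\partial R$, and otherwise equals $z$ times the term of $R$. Hence deleting all tests of $i$ divides $Z$ by $z$. It also lowers $A_{\min}$ by one, and induction concludes.
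\end{pf}

In Eq.~(\ref{eq:gf}), $S$ is the set of inactive variables. For $0<z<1$, $\Xi$ is thus an HVC partition function in which each violated test has the {\em negative} weight $1-\beta$.

\section{Cavity equations and main results}\label{sec:res}

Put $z=e^{-y}$. On a regular hypergraph the SP equations of Ref.~\cite{MT} are
\begin{equation}\label{eq:sp}
u=1-g^{K-1},\qquad g=\frac{u^{L-1}}{z+(1-z)u^{L-1}}.
\end{equation}
For $y>0$ they have exactly one solution with $0<u<1$, because $g$ increases with $u$. The variable, test and edge contributions to the one-step replica symmetry breaking free energy $\phi$ add up to
\begin{equation}\label{eq:Phi}
\Phi(y):=-y\phi(y)=\ln\left[z+(1-z)u^L\right]-L\,\frac{K-1}{K}\ln\left[1-(1-z)g^K\right].
\end{equation}
(In the preprint of Ref.~\cite{MT} the variable term and the final closed form are misprinted. Eq.~(\ref{eq:Phi}) is what the free energy shifts defined there give.) The density and the complexity are
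\begin{equation}
\rho(y)=-\Phi'(y),\qquad \Sigma(y)=\Phi(y)+y\rho(y).
\end{equation}
Since $d\Sigma=y\,d\rho$, the curve is concave where $\Phi''>0$ and non-concave where $\Phi''<0$.

{\em Standing assumptions.} Fix $K\ge2$ and $0<\epsilon<1$. The three statements below hold for a constant $y_0=y_0(K,\epsilon)$ and all $L\ge L_0(K,\epsilon)$. We set
\[
y_1=\ln\ln L+y_0,\qquad y_2=(1-\epsilon)\ln L,\qquad \alpha_*=\left(\frac{\ln L}{(K-1)L}\right)^{1/(K-1)}.
\]
The factor graph is uniform among the simple $(L,K)$-regular bipartite graphs, and $N\to\infty$ at fixed $L$ and $K$, with $NL=MK$. We write ``w.h.p.'' for ``with probability tending to one'', and $o_L(1)$ for a quantity that vanishes as $L\to\infty$.

The first statement describes the curve and continues it past the cusp.

\begin{prop}\label{prop:curve}
(i) In $[y_0,y_2]$ the function $\Phi''$ has a single zero, $y_d=2\ln\ln L-\ln K+o_L(1)$. It is negative to the left of $y_d$ and positive to the right.

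(ii) $\Phi$ extends analytically to $y_0\le\re y\le y_2$, $|\im y|\le3\pi$. For $\xi\in[y_1,y_2]$, the function $\tau\mapsto\re\Phi(\xi+i\tau)$ has a unique maximizer $\tau(\xi)$ in $[0,\pi]$. One has $\tau(\xi)=0$ for $\xi\ge y_d$, and $0<\tau(\xi)<\pi$ for $\xi<y_d$.

(iii) Along the path $y=\xi+i\tau(\xi)$, $\rho(y)$ is real, continuous and strictly decreasing in $\xi$. Let $[\rho_-,\rho_+]$ be its range and $\rho_d=\rho(y_d)$. The function $\widehat\Sigma(\rho)=\re\Sigma(y)$ is strictly increasing on this range, and as $L\to\infty$
\begin{equation}\label{eq:range}
\frac{1-\rho_-}{\alpha_*}\to\big(K-\epsilon(K-1)\big)^{\frac1{K-1}},\qquad
\frac{1-\rho_d}{\alpha_*}\to1,\qquad
\frac{1-\rho_+}{\alpha_*}\to1-\frac{e^{-y_0}}K.
\end{equation}
\end{prop}

On $[\rho_-,\rho_d]$, $\widehat\Sigma$ is the concave branch of Ref.~\cite{MT}. A minimal cover has inactive density $(K^{1/(K-1)}+o_L(1))\alpha_*$~\cite{BF}, so for small $\epsilon$ this interval contains almost all densities between the minimal one and $\rho_d$.

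\begin{thm}\label{thm:can}
Under the standing assumptions, fix $y\in[y_0,y_2]$, on either side of $y_d$. Then $Z(e^{-y})>0$ w.h.p., and
\[
\frac1N\ln\sum_{A\ge0}\chi(\X_A)e^{-yA}\to\Phi(y)\qquad\mbox{in probability.}
\]
\end{thm}

\begin{thm}\label{thm:micro}
Under the standing assumptions, fix $\rho\in[\rho_-,\rho_+]$ with $\rho\ne\rho_d$, and let $A=\rho N+O(1)$. Then
\[
\frac1N\ln|\chi(\X_A)|\to\widehat\Sigma(\rho)\qquad\mbox{in probability.}
\]
In particular, the Betti numbers of $\X_A$ sum to at least $e^{N\widehat\Sigma(\rho)-o(N)}$ w.h.p. If $\rho<\rho_d$, then $\chi(\X_A)>0$ w.h.p. If $\rho>\rho_d$, there is an integer $m$, independent of $N$, such that w.h.p. both signs occur among $\chi(\X_A),\dots,\chi(\X_{A+m})$.
\end{thm}

We prove the theorems in the configuration model, where the $n=NL$ half-edges of the variables are paired uniformly with the $n$ slots of the tests. The graph is simple with probability bounded away from zero, so the conclusions transfer. Write $\Delta=(L-1)(K-1)$.

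In estimates that do not involve $N$, the implied constants and the constants $c>0$ depend only on $K$. We choose a small number $w=w(K,\epsilon)$, then $y_0$ large in terms of $w$, and then $L$ large. Estimates for $N\to\infty$ may depend on all these parameters.

\section{Annealed computation and the SP saddle point}\label{sec:ann}

\subsection{Average over the hypergraph}

We treat one and two replicas together. One set $S$ has the profile $\omega_1=\alpha=|S|/N$, and we put $q=1$ and $\nu_1=\nu$. A pair $(S,S')$ with densities $\alpha,\alpha'$ and overlap $o=|S\cap S'|/N$ has the profile $\omega=(\alpha-o,\alpha'-o,o)$. The second replica carries the conjugate weights, and we put $q=3$ and $(\nu_1,\nu_2,\nu_3)=(\nu,\bar\nu,\nu\bar\nu)$. In both cases let $\omega_0=1-\sum_{s\ge1}\omega_s$ and $H(\omega)=-\sum_{s\ge0}\omega_s\ln\omega_s$. We always take $\ln\nu=y+\ln(1-z)$.

Give a slot in state $s$ the weight $t_s$, with $t_0=1$. The total weight of one test is $G(t)=(1+\sum_{s\ge1} t_s)^K-Q(t)$, where
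\[
Q=\beta t_1^K\quad(q=1),\qquad
Q=\beta(t_1+t_3)^K+\bar\beta(t_2+t_3)^K-|\beta|^2t_3^K\quad(q=3).
\]
Let $\Lambda=K^{-1}\ln G$ and assume $|\beta|\le3$. Since $\partial_s\Lambda(0)=1$, the equations $\omega_s=t_s\partial_s\Lambda(t)$ have an analytic solution $t_s=\omega_s(1+O(\|\omega\|))$ on a small polydisc that depends only on $K$. All profiles in this subsection lie in that polydisc. Define
\begin{equation}\label{eq:F}
\Psi(\omega)=\Lambda(t)-\sum_{s\ge1}\omega_s\ln t_s-H(\omega),\qquad
F(\omega)=\sum_{s\ge1}\omega_s\ln\nu_s+H(\omega)+L\Psi(\omega),
\end{equation}
and let $C$ be the matrix $\partial\omega_r/\partial\ln t_s$. Let $\mathcal S$ be the sector $|\im\zeta|<\re\zeta/10$.

\begin{lem}\label{lem:avg}
The function $\Psi$ is analytic on the polydisc, and
\begin{equation}\label{eq:Psi}
K\Psi(\omega)=-Q(\omega)+O(\|\omega\|^{K+1}).
\end{equation}
The sets, or pairs, of profile $\omega$ contribute $e^{NF(\omega)}a_N(\omega)$ to $\E\,\Xi$, or to $\E|\Xi|^2$. The amplitude $a_N$ is defined and uniformly bounded when each $\omega_s$ is either a non-negative multiple of $1/N$ or lies in a fixed compact subset of $\mathcal S$. It is analytic in the coordinates of the second kind. If all coordinates are of the second kind, then uniformly
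\begin{equation}\label{eq:amp}
a_N(\omega)\sim(2\pi N)^{-q/2}(\det C)^{-1/2}.
\end{equation}
\end{lem}

\begin{pf}
The singular logarithms cancel, since $\Psi=\Lambda+\sum_{s\ge1}\omega_s\ln\partial_s\Lambda+\omega_0\ln\omega_0$. Replace $Q$ by $bQ$, with $0\le b\le1$. At $b=0$ one has $\Psi=0$. By stationarity in $t$, $\partial_b\Psi=-Q(t)/(KG(t))$. Integration over $b$ gives~(\ref{eq:Psi}).

The contribution of the profile is
\[
\prod_{s\ge1}\nu_s^{N\omega_s}\binom N{N\omega}\binom n{n\omega}^{-1}[t^{n\omega}]\,G^M,
\]
with multinomial coefficients. We extend these by Gamma functions. By Stirling's formula their ratio is $e^{(N-n)H}J$, where $J$ is bounded in the stated range and tends to $L^{q/2}$ when all coordinates are of the second kind. Cauchy's formula on the torus through $t=t(\omega)$ gives $[t^{n\omega}]G^M=e^{n(H+\Psi)}I$, where
\begin{equation}\label{eq:I}
I(\omega)=\int_{[-\pi,\pi]^q}\frac{dv}{(2\pi)^q}\,\exp\left\{n\left[\Lambda(te^{iv})-\Lambda(t)-i\omega\cdot v\right]\right\}.
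\end{equation}
This integral is analytic in $\omega$, and we set $a_N=JI$. By Taylor's formula in $t$, the bracket equals
\[
\sum_s\omega_s(e^{iv_s}-1-iv_s)+O\Big(\|\omega\|\sum_s|\omega_s|v_s^2\Big).
\]
For $\omega_s\in\mathcal S\cup\{0\}$ its real part is at most $-c\sum_s|\omega_s|v_s^2$, if the polydisc is small enough. Hence $|I|\le1$. Laplace's method gives $I\sim(2\pi n)^{-q/2}(\det C)^{-1/2}$ on compact subsets of $\mathcal S^q$.
\end{pf}

By Cauchy's estimates we may differentiate~(\ref{eq:Psi}) in $\omega$, and for $q=1$ also in $\beta$.

We need two algebraic facts. The terms of $G(t)/G$ define complex weights of total mass one on the states of the $K$ slots, with one-slot marginal $\omega$. Let $\pi(s,s')$ be the two-slot marginal, and $\Pi(s,s')=\pi(s,s')/\omega_s$. Let $C_0$ and $C_1$ be the covariance matrices of the indicators of the states $s\ge1$, in one slot and between two slots. Then $C=C_0+(K-1)C_1$, $H''=-C_0^{-1}$ and $(H+\Psi)''=-C^{-1}$. Therefore
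\begin{equation}\label{eq:det}
-CF''=L-(L-1)CC_0^{-1}=1-\Delta\,C_1C_0^{-1}.
\end{equation}
The matrix $C_0^{-1}C_1$ represents $\Pi$ on functions modulo constants. For $q=1$ we denote the eigenvalues of $\Pi$ by $1$ and $\theta$.

Second, at the point $(t,t',tt')$ the weights for two replicas are products of weights for one. There $o=\alpha\alpha'$, and $\Pi$ is a tensor product. Both $H$ and $H+\Psi$ are additive at such a point. Their derivatives in $o$ at fixed $\alpha,\alpha'$ are $\ln(\omega_1\omega_2/\omega_0\omega_3)$ and $\ln(t_1t_2/t_3)$, and both vanish. Hence the functions
\begin{equation}\label{eq:conn}
D=H(\alpha)+H(\alpha')-H(\omega),\qquad \Psi_c=\Psi(\omega)-\Psi(\alpha;\beta)-\Psi(\alpha';\bar\beta)
\end{equation}
vanish at $o=\alpha\alpha'$, together with their first derivatives in $o$.

\subsection{The saddle point}

For one replica write $F=f_y(\alpha)$. Note that $f_{y\pm2\pi i}(\alpha)=f_y(\alpha)\pm2\pi i\alpha$. Fix $\xi\in[y_0,y_2]$. We compare $f_y$ with the exponent for hard constraints, $f^0(\alpha)=\xi\alpha+H(\alpha)+L\Psi(\alpha;1)$, whose derivative is
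\[
\xi+\ln\frac{1-\alpha}\alpha-L\alpha^{K-1}(1+O(\alpha)).
\]
This derivative has a positive zero $\alpha_0$ such that
\begin{equation}\label{eq:scales}
x:=L\alpha_0^{K-1}=\xi+\ln\frac1{\alpha_0}+o_L(1),\qquad
\ln\frac1{\alpha_0}\sim\frac{\ln L}{K-1},\qquad
\sigma^2:=\frac{-1}{(f^0)''(\alpha_0)}\sim\frac{\alpha_0}{(K-1)x}
\end{equation}
as $L\to\infty$, uniformly in $\xi$. Thus $x$ is of order $\ln L$, and $\alpha_0$ is smaller than any fixed power of $1/x$. The bound $\xi\le y_2$ gives
\begin{equation}\label{eq:slack}
x/K\le(1-\epsilon/3)\ln(1/\alpha_0).
\end{equation}
Let $\mathbb D$ be the disc $|\alpha-\alpha_0|\le2w\alpha_0$. Put $\eta=1/x+xe^{-\xi}$ and $\hP(y)=\Phi(y)+y$.

\begin{lem}\label{lem:saddle}
Let $y=\xi+s$, with $s$ complex and $|s|<20$. On $\mathbb D$ one has $f_y''=-\sigma^{-2}(1+O(w))$, and $f_y$ has a unique critical point,
\begin{equation}\label{eq:alpha}
\alpha_y=\alpha_0+\sigma^2(s+O(\eta)),\qquad|\alpha_y-\alpha_0|\le w^2\alpha_0.
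\end{equation}
The value $f_y(\alpha_y)$ is the analytic continuation of $\hP$, and
\begin{equation}\label{eq:normal}
\hP(\xi+s)=f^0(\alpha_0)+\alpha_0s+\sigma^2\left[\frac{s^2}2-\kappa e^{-s}+E(s)\right].
\end{equation}
Here $\kappa=(1+o_L(1))e^{-\xi}(K-1)^2x^2/K$ is real. The function $E$ is analytic, real for real $s$, and $O(\eta+\eta^2)$.
\end{lem}

\begin{pf}
Since $\beta=1+(K-1)z+O(z^2)$, Eq.~(\ref{eq:Psi}) gives the estimate of $f_y''$. It also gives, on $\mathbb D$,
\begin{equation}\label{eq:pert}
f_y-f^0=s\alpha-zB(\alpha)+O(e^{-2\xi}x\alpha_0),\qquad (f_y-f^0)'=s+O(xe^{-\xi}),
\end{equation}
where $B(\alpha)=\alpha-(K-1)L\,\partial_\beta\Psi(\alpha;1)=(1+o_L(1))(K-1)L\alpha^K/K$.

The map $\alpha\mapsto\alpha+\sigma^2f_y'(\alpha)$ has derivative $O(w)$. It moves $\alpha_0$ by $O(\sigma^2(1+\eta))=O(\alpha_0(1/x+e^{-\xi}))$. So it is a contraction of $\mathbb D$. Its fixed point $\alpha_y=\alpha_0+h$ is analytic in $y$, is real for real $y$, and has $h=O(\sigma^2(1+\eta))$.

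Because $(f^0)'''=O(1/(\sigma^2\alpha_0))$, the critical point equation reads $h/\sigma^2=s+O(xe^{-\xi}+(1+\eta)^2/x)$. This is~(\ref{eq:alpha}), since $\eta=O(x)$. Taylor's formula then gives
\[
f_y(\alpha_y)=f_y(\alpha_0)+hs-\frac{h^2}{2\sigma^2}+O\big(\sigma^2(\eta+\eta^2)\big),
\]
which is the right side of~(\ref{eq:normal}) with $\kappa=e^{-\xi}B(\alpha_0)/\sigma^2$.

It remains to identify the value for real $y$. Put $r=t/(1+t)$ and $u=1-\beta r^{K-1}\in(0,1)$. The relation $\alpha=t\Lambda'(t)$ gives
\[
\frac\alpha{1-\alpha}=tu,\qquad\frac1{1-\alpha}=1+tu=(1+t)(1-\beta r^K).
\]
Since $f_y'=\ln\nu+(L-1)\ln[\alpha/(1-\alpha)]-L\ln t$, the critical point has $t=\nu u^{L-1}$. Hence $u$ and $g=r/(1-z)$ solve~(\ref{eq:sp}), and $\beta r^K=(1-z)g^K$. At that point
\[
f_y=f_y-\alpha f_y'=(L-1)\ln(1-\alpha)+L\Lambda(t)=\ln(1+\nu u^L)-L\,\frac{K-1}K\ln(1-\beta r^K),
\]
which equals $\Phi(y)+y$.
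\end{pf}

From now on $\theta$ is evaluated at $\alpha_y$. Subtracting the two rows of $\Pi$ gives $\theta=-(1-r)(1-u)/u$. Hence $L\theta=-L\beta\alpha_y^{K-1}+O(x\alpha_0)$, and the critical point equation yields
\begin{equation}\label{eq:theta}
L\theta=-\xi-\ln(1/\alpha_0)-s+O(e^{-\xi}+1/x).
\end{equation}
In particular $|\theta|<1$, $\Delta|\theta|^2<1$ and $\re(1-\Delta\theta)>0$. By Cauchy's estimate, $d(L\theta)/ds$ is close to $-1$ for $|s|\le\pi$. Since $\theta$ is real for real $y$, it is non-real at $y=\xi+i\tau$ when $0<\tau\le\pi$.

\subsection{The cusp}

\begin{pf}[Proof of Proposition~\ref{prop:curve}]
Lemma~\ref{lem:saddle} gives the analytic extension, and $\Phi''(\xi)=\sigma^2[1-\kappa+O(\eta+\eta^2)]$. For $\xi\le y_1$ we have $\kappa\to\infty$ as $L\to\infty$, and $\eta+\eta^2=O(e^{-y_0}\kappa)$. So $\Phi''<0$ there. For $\xi\ge y_1$ we have $\eta=O(e^{-y_0})$, and $\Phi''(y_2)>0$ because $\kappa=o_L(1)$ at $y_2$.

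At a zero of $\Phi''$, $\kappa$ is close to $1$, so $e^\xi$ is of order $x^2$. It follows that $\eta=o_L(1)$, $\kappa=1+o_L(1)$ and $e^\xi\sim(\ln L)^2/K$. Moreover $\Phi'''=\sigma^2(\kappa+o_L(1))>0$ at every zero, so there is only one. This proves (i).

Let $\xi\ge y_1$, and put $U(\tau)=\re\hP(\xi+i\tau)$, an even function. By~(\ref{eq:normal}),
\[
V(\tau):=\frac{U'(\tau)}{\sigma^2\tau}=-1+\kappa\,\frac{\sin\tau}\tau+E_1(\tau),
\]
where $E_1$ is even and analytic. On $[0,3\pi]$ we have $E_1=O(e^{-y_0})$ and $E_1'=O(e^{-y_0}\tau)$. If $\kappa\le1/2$, then $V<0$ on $[0,\pi]$. If $\kappa\ge1/2$, then $V'<0$ on $(0,\pi]$, because $(\sin\tau/\tau)'\le-c\tau$ there. Also $V(0)=-\Phi''(\xi)/\sigma^2$ and $V(\pi)<-2/3$. This proves (ii). It also shows that
\begin{equation}\label{eq:nondeg}
\re\Phi''(\xi+i\tau(\xi))=-U''(\tau(\xi))>0\qquad(\xi\ne y_d).
\end{equation}

Uniqueness of the maximizer makes $\tau(\xi)$ continuous, and by~(\ref{eq:nondeg}) it is smooth away from $y_d$. Along the path, $\im\Phi'=-U'=0$. So $d\rho/d\xi=-\Phi''\,(1+i\tau')$ is real. Dividing by $\Phi''$ and taking real parts gives $d\rho/d\xi=-1/\re(1/\Phi'')<0$. From $d\Sigma=y\,d\rho$ we get $d\widehat\Sigma/d\rho=\xi>0$.

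Finally, $1-\rho=\hP'=\alpha_0+\sigma^2(\kappa\cos\tau(\xi)+O(1))$. At $y_d$ and $y_2$ this is $\alpha_0(1+o_L(1))$. At $y_1$ we have $\kappa\to\infty$, hence $\tau(y_1)\to\pi$, while $\sigma^2\kappa\sim\alpha_0e^{-y_0}/K$. With~(\ref{eq:scales}) this gives~(\ref{eq:range}).
\end{pf}

We shall also need the following margin, for $\xi\in[y_1,y_2]$:
\begin{equation}\label{eq:margin}
U(\tau(\xi))>\alpha_0^2+\max_{\pi\le\tau\le3\pi}U(\tau).
\end{equation}
The maximum on the right is at $\pi$. Indeed, $-\kappa\cos\tau$ is largest there, and the other terms of $U$ have a decreasing sum on $[\pi,3\pi]$. Next, $U'(\pi)\le-2\sigma^2$ and $|U''|\le\sigma^2(2+\kappa)$. Moving left from $\pi$ by $1/(2+\kappa)$ therefore increases $U$ by at least $\sigma^2/(2+\kappa)$. Since $\kappa=O(x)$, this exceeds $\alpha_0^2$.

\section{Fluctuations at complex $y$}\label{sec:conc}

Fix $\xi\in[y_0,y_2]$. Call $y=\xi+i\tau$ {\em admissible} if $\tau=0$, or if $\xi\ge y_1$ and $|\tau|\le\pi$. Call it {\em dominant} if in addition
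\[
\re\hP(y)>T(y):=\alpha_0^2+\max_\pm\re\hP(y\pm2\pi i).
\]
Since $f_y'(\alpha_{y\pm2\pi i})=\mp2\pi i$, Lemma~\ref{lem:saddle} gives, for admissible $y$,
\begin{equation}\label{eq:alias}
\alpha_{y\pm2\pi i}=\alpha_y\pm2\pi i\sigma^2(1+O(w)),\qquad|\im\alpha_y|\le4\sigma^2.
\end{equation}
For real $y$ it follows that $\re\hP(y\pm2\pi i)=\hP(y)-2\pi^2\sigma^2(1+O(w))$. Hence real $y$ is dominant.

Let $N\alpha_\pm$ be the half-integers nearest to $N(1\pm w)\alpha_0$. Let $\Xi_w$ be the part of $\Xi$ with $\alpha_-<|S|/N<\alpha_+$.

\begin{lem}\label{lem:mom}
Uniformly over admissible $y$ with $\re y=\xi$, the quantity $e^{-N\re\hP(y)}\,\E|\Xi-\Xi_w|$ is exponentially small in $N$, and
\begin{equation}\label{eq:crude}
(\E|\Xi_w|^2)^{1/2}\le N^{O(1)}e^{N\max\{\re\hP(y),\,T(y)\}}.
\end{equation}
Uniformly on compact sets of dominant $y$,
\begin{equation}\label{eq:moments}
\E\,\Xi_w\sim\frac{e^{N\hP(y)}}{\sqrt{1-\Delta\theta}},\qquad
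\frac{\E|\Xi_w|^2}{|\E\,\Xi_w|^2}\to\frac1{\sqrt{1-\Delta|\theta|^2}}.
\end{equation}
\end{lem}

The proof occupies the next two subsections.

\subsection{One replica}

{\em Sizes outside the window.} By~(\ref{eq:normal}),
\begin{equation}\label{eq:close}
\re\hP(y)=f^0(\alpha_0)+O(\sigma^2+e^{-\xi}x\alpha_0).
\end{equation}
Put $\beta_0=1-|1-\beta|$. If the slots are marked independently with probability $\alpha$, then exactly $n\alpha$ of them are marked with probability at least $1/(n+1)$. Hence $\E|1-\beta|^{e(S)}\le(n+1)(1-\beta_0\alpha^K)^M$ when $|S|=N\alpha$. The sets of this size therefore have expected absolute weight at most $(n+1)e^{N\tilde f(\alpha)}$, where
\[
\tilde f(\alpha)=\alpha\ln|\nu|+H(\alpha)-L\beta_0\alpha^K/K.
\]
This function is concave on $[0,1]$. On the real diameter of $\mathbb D$ it differs from $f^0$ by $O((e^{-\xi}+\alpha_0)x\alpha_0)$, while $f^0(\alpha_\pm)\le f^0(\alpha_0)-cw^2x\alpha_0$. By concavity and~(\ref{eq:close}), $\tilde f\le\re\hP(y)-cw^2x\alpha_0$ outside the window. This proves the first claim.

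{\em The sum over the window.} The terms of this sum oscillate, so we move it to the complex plane. Take the rectangle with vertical sides $\re\alpha=\alpha_\pm$ and horizontal sides through $\alpha_{y\pm2\pi i}$. By~(\ref{eq:alias}) it lies in $\mathbb D$, and both $\alpha_y$ and the real axis lie strictly between its horizontal sides. Let $\gamma_\pm$ be the upper and lower parts of its boundary, oriented from $\alpha_-$ to $\alpha_+$. For any analytic function $\varphi$, the residue theorem gives
\begin{equation}\label{eq:plana}
\frac1N\sum_{\alpha_-<k/N<\alpha_+}\varphi(k/N)=\int_{\alpha_-}^{\alpha_+}\varphi\,d\alpha+\sum_\pm\int_{\gamma_\pm}\varphi\,\frac{e^{\pm2\pi iN\alpha}}{1-e^{\pm2\pi iN\alpha}}\,d\alpha.
\end{equation}
Deform the first path so that it follows the vertical sides and the horizontal segment $\gamma_0$ through $\alpha_y$. The right side becomes $\int_{\gamma_0}\varphi\,d\alpha+\int\varphi\,d\mu$, where $\mu$ is a complex measure on the boundary of the rectangle. Its density is bounded on the vertical sides, because $N\alpha_\pm$ are half-integers. On the horizontal sides its modulus is at most $2|e^{\pm2\pi iN\alpha}|$ for large $N$.

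Put $f^+(\alpha)=\re f_y(\alpha)+2|\alpha-\alpha_y|^2$. The added term is at most $\alpha_0^2$ on $\mathbb D$. Lemma~\ref{lem:saddle} gives
\[
f_y(\alpha)=\hP(y)-(1+O(w))\,\frac{(\alpha-\alpha_y)^2}{2\sigma^2}.
\]
We use this on $\gamma_0$ and on the vertical sides, where it gives a loss of at least $cw^2x\alpha_0$. On the horizontal sides we use the same formula with $y\pm2\pi i$ in place of $y$. We obtain
\begin{equation}\label{eq:contour}
f^+\le\re\hP(y)-|\alpha-\alpha_y|^2\ \ \mbox{on }\gamma_0,\qquad
\int e^{Nf^+}d|\mu|=O\Big(e^{NT(y)}+e^{N(\re\hP(y)-\alpha_0^2)}\Big).
\end{equation}

Apply~(\ref{eq:plana}) to $\varphi=e^{Nf_y}a_N$. For dominant $y$ the integral against $\mu$ is exponentially negligible. Laplace's method on $\gamma_0$, with~(\ref{eq:amp}), gives $\E\,\Xi_w\sim e^{N\hP}(-Cf_y'')^{-1/2}$. By~(\ref{eq:det}) this is the first formula in~(\ref{eq:moments}).

\subsection{Two replicas}

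In the notation of~(\ref{eq:conn}), the exponent for two replicas is
\[
F=f_y(\alpha)+f_{\bar y}(\alpha')-D+L\Psi_c.
\]
We split the sum at $o=c_1\alpha_0$, where $c_1=c_1(K)<1/2$ is chosen below.

{\em Large overlaps.} Let $o>c_1\alpha_0$, and keep $\alpha,\alpha'$ real. Then $D$ is a relative entropy, and
\[
D\ge o\ln\frac o{\alpha\alpha'}-o=(1+o_L(1))\,o\ln(1/\alpha_0).
\]
By~(\ref{eq:Psi}), $\re L\Psi_c\le(1+O(w))\,ox/K$. Eq.~(\ref{eq:slack}) now gives $\re(-D+L\Psi_c)\le-c\epsilon x\alpha_0$. By~(\ref{eq:pert}) and~(\ref{eq:close}), $\re f_y\le\re\hP(y)+O(\sigma^2+e^{-\xi}x\alpha_0)$ on the real window. So these overlaps contribute exponentially less than $e^{2N\re\hP(y)}$.

{\em Small overlaps.} Keep $o\le c_1\alpha_0$ real, and let $\alpha,\alpha'$ range over $\mathbb D$. Then $\alpha-o$ and $\alpha'-o$ lie in a compact subset of $\mathcal S$, so the summand is analytic in $\alpha$ and $\alpha'$.

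Put $p=\alpha\alpha'$. As functions of $o$, both $D-[o\ln(o/p)-o+p]$ and $L\Psi_c$ are analytic for $|o|\le\alpha_0/2$. They vanish to second order at $p$, and their second derivatives are $O(x/\alpha_0)$. Therefore
\[
\re(-D+L\Psi_c)=-d(o)+(|p|-\re p)+O\Big(\frac x{\alpha_0}|o-p|^2\Big),\qquad d(o)=o\ln\frac o{|p|}-o+|p|.
\]
We split the error by means of
\[
|o-p|^2\le2(o-|p|)^2+4|p|\,(|p|-\re p).
\]
The ratio $d(o)/(o-|p|)^2$ decreases with $o$, because $d''=1/o$ does. At $o=c_1\alpha_0$ it is at least $x/(2Kc_1\alpha_0)$. So for small $c_1$ the first part of the error is at most $d(o)/2$. The second part is at most $|p|-\re p$, because $x\alpha_0=o_L(1)$. Finally,
\[
2(|p|-\re p)\le|\alpha-\bar\alpha'|^2\le2|\alpha-\alpha_y|^2+2|\bar\alpha'-\alpha_y|^2.
\]
Altogether,
\begin{equation}\label{eq:key}
\re F\le f^+(\alpha)+f^+(\bar\alpha')-d(o)/2.
\end{equation}

For each value of $o$, apply~(\ref{eq:plana}) to the sum over $\alpha$, and its mirror image to the sum over $\alpha'$. Eqs.~(\ref{eq:contour}) and~(\ref{eq:key}) give~(\ref{eq:crude}).

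If $y$ is dominant, they also show that every term involving $\mu$ is exponentially negligible. In the remaining term, $\alpha$ and $\bar\alpha'$ lie on $\gamma_0$. The point $(\alpha,\alpha',o)=(\alpha_y,\bar\alpha_y,|\alpha_y|^2)$ is critical for $F$, with value $2\re\hP(y)$. By~(\ref{eq:contour}) and~(\ref{eq:key}), $\re F$ falls at least quadratically away from this point in all three real directions. We may therefore use Laplace's method, with a Riemann sum in $o$, and~(\ref{eq:amp}) gives
\[
\E|\Xi_w|^2\sim e^{2N\re\hP(y)}\,|\det(-CF'')|^{-1/2}.
\]
At this point $\Pi$ is a tensor product, with eigenvalues $1,\theta,\bar\theta,|\theta|^2$. By~(\ref{eq:det}) the determinant is $|1-\Delta\theta|^2(1-\Delta|\theta|^2)$. This completes the proof of Lemma~\ref{lem:mom}.

\subsection{Short cycles}

Let $X_\ell$ be the number of cycles of length $2\ell$ in $\Gamma$, for $\ell\ge1$. It is standard that any finitely many of these numbers converge, in law and with all joint moments, to independent Poisson variables $Y_\ell$ of means $\lambda_\ell=\Delta^\ell/(2\ell)$~\cite{Janson,Moore}. Define
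\begin{equation}\label{eq:W}
W(y)=\prod_{\ell\ge1}(1+\theta^\ell)^{Y_\ell}e^{-\lambda_\ell\theta^\ell}.
\end{equation}
Since $\sum_\ell\lambda_\ell|\theta|^{2\ell}<\infty$, the series for $\ln W$ converges almost surely. So $W\ne0$, and $W>0$ for real $y$. The product also converges in mean square, and $\E\,W(y)\overline{W(y')}=(1-\Delta\theta\bar\theta')^{-1/2}$. In particular $W(y)$ is continuous in mean square. Put $W_N(y)=\Xi_w/\E\,\Xi_w$.

\begin{lem}\label{lem:cyc}
Let $y$ be dominant. Then $W_N(y)\to W(y)$ in law. Moreover, with $y'$ ranging over admissible points of the same real part,
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_{|y'-y|\le\delta}\E|W_N(y')-W_N(y)|^2=0.
\end{equation}
\end{lem}

\begin{pf}
Condition on the presence of a fixed family of disjoint cycles, with $j$ variables and $j$ tests in total. Fix the states of these variables, and suppose that $b$ of them belong to $S$. Consider the term $|S|=k$ of the first moment.

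The binomial coefficients become $\binom{N-j}{k-b}$ and $\binom{n-2j}{Lk-2b}$. This multiplies the term by a rational function of $\alpha=k/N$, which converges uniformly on $\mathbb D$ to $\alpha^{-b}(1-\alpha)^{-(j-b)}$. In addition, each test on a cycle has two slots in prescribed states $s,s'$. This inserts in~(\ref{eq:I}) the bounded analytic factor $\pi(s,s')$, evaluated at $te^{iv}$.

The contour argument for the first moment is unchanged, and the new factors are evaluated at $\alpha_y$. Summing over the states gives $\mathrm{tr}\,\Pi^\ell=1+\theta^\ell$ for each cycle of length $2\ell$.

Families of short cycles that intersect exist with probability $O(1/N)$, and their number has bounded moments. Since $\E|W_N|^2$ is bounded, the Cauchy--Schwarz inequality shows that they contribute $o(1)$. Hence, with $(X)_k$ the falling factorial,
\[
\E\Big[W_N\prod_\ell(X_\ell)_{k_\ell}\Big]\to\prod_\ell\big[\lambda_\ell(1+\theta^\ell)\big]^{k_\ell}=\E\Big[W\prod_\ell(Y_\ell)_{k_\ell}\Big].
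\]
By~(\ref{eq:moments}), also $\E|W_N|^2\to\E|W|^2$. So for every polynomial $P$ in finitely many variables,
\[
\E|W_N-P(X)|^2\to\E|W-P(Y)|^2,
\]
uniformly on compact sets of dominant points. Polynomials in the $Y_\ell$ are dense in mean square. Choosing $P(Y)$ close to $W(y)$ proves the convergence in law. Together with the continuity of $W$, it also proves~(\ref{eq:equi}).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:can}]
Real $y$ is dominant. By Lemmas~\ref{lem:mom} and~\ref{lem:cyc},
\[
e^{-N\Phi(y)}Z(e^{-y})=e^{-N\hP(y)}\,\Xi\to(1-\Delta\theta)^{-1/2}\,W(y)
\]
in law. The limit is positive and finite almost surely, and Eq.~(\ref{eq:gf}) concludes.
\end{pf}

\section{The Euler characteristic at fixed density}\label{sec:micro}

\begin{pf}[Proof of Theorem~\ref{thm:micro}]
Let $y_*=\xi+i\tau_*$ be the point of the path of Proposition~\ref{prop:curve} with $\rho(y_*)=\rho$. By~(\ref{eq:gf}) and Cauchy's formula,
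\begin{equation}\label{eq:cauchy}
\chi(\X_A)=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{(A-N)y}\,\Xi(y)}{1-e^{-y}}\,d\tau,\qquad y=\xi+i\tau.
\end{equation}
We measure errors against $e^{N\widehat\Sigma(\rho)}$. By Lemma~\ref{lem:mom}, replacing $\Xi$ by $\Xi_w$ makes an error whose mean modulus is exponentially smaller.

By~(\ref{eq:margin}), $T(y)<\re\hP(y_*)$ along the whole path of integration. So small neighborhoods of $\pm\tau_*$ consist of dominant points. Outside these neighborhoods, (\ref{eq:crude}) and the uniqueness of the maximizer show that the integral is again exponentially smaller.

Near $\tau_*$ write $\Xi_w=W_N(y)\,\E\,\Xi_w$. The exponent $\Phi(y)+\rho y$ is stationary at $y_*$, and by~(\ref{eq:nondeg}) its real part has a non-degenerate maximum there. The modulus of the mean integrand therefore has integral $O(N^{-1/2}e^{N\widehat\Sigma})$. By~(\ref{eq:equi}), replacing $W_N(y)$ by $W_N(y_*)$ changes the integral by $o(N^{-1/2}e^{N\widehat\Sigma})$ in probability. Laplace's method applies to what remains. Put
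\[
b_{N,A}=\frac{e^{N\Phi(y_*)+Ay_*}}{(1-e^{-y_*})\sqrt{2\pi N\Phi''(y_*)}\,\sqrt{1-\Delta\theta}},
\]
whose modulus is of order $N^{-1/2}e^{N\widehat\Sigma(\rho)}$. With errors that vanish in probability,
\begin{equation}\label{eq:final}
\chi(\X_A)=
\begin{cases}
b_{N,A}\,[W_N(y_*)+o(1)],&\rho<\rho_d,\\[2pt]
2\,\re\big[b_{N,A}W_N(y_*)\big]+o(1)\,|b_{N,A}|,&\rho>\rho_d.
\end{cases}
\end{equation}
In the second case we used that the neighborhood of $-\tau_*$ gives the conjugate contribution.

For $\rho<\rho_d$, both $b_{N,A}$ and $W(y_*)$ are positive, and the theorem follows.

Let $\rho>\rho_d$. Then $\theta$ is non-real, as noted after~(\ref{eq:theta}), so $\theta^\ell$ is non-real for infinitely many $\ell$. By~(\ref{eq:W}), $\im\ln W$ is infinitely divisible with infinite L\'evy measure. Such a law has no atoms (Ref.~\cite{Sato}, Theorem~27.4). Hence $\re(e^{i\psi}W)\ne0$ almost surely for each $\psi$. Along any subsequence on which the phase of $b_{N,A}$ converges, $\chi(\X_A)/|b_{N,A}|$ therefore converges in law to a variable that is almost surely non-zero. This proves the limit of $N^{-1}\ln|\chi(\X_A)|$.

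Finally, $b_{N,A+j}=e^{jy_*}b_{N,A}$. Since $0<\tau_*<\pi$, the multiples of $\tau_*$ are either dense modulo $2\pi$ or form a cyclic group of order at least $3$. So there is an $m$ such that, for every $\psi$, the numbers $\cos(\psi+j\tau_*)$ with $0\le j\le m$ include one above $1/3$ and one below $-1/3$. As $W\ne0$, Eq.~(\ref{eq:final}) gives both signs w.h.p.

The bound on the Betti numbers holds because $\chi$ is their alternating sum.
\end{pf}

\section{Discussion and conclusion}\label{sec:concl}

In the range that we treat, both branches of the complexity curve describe the same series $\sum_A\chi(\X_A)e^{-yA}$. For $y>y_d$, the terms at density $\rho(y)$ are positive and have the same growth rate as the sum. For $y_1\le y<y_d$, Theorem~\ref{thm:micro} exhibits terms of both signs with growth rate $\re\Phi(y+i\tau(y))>\Phi(y)$. The non-concave branch is what remains after these terms cancel. This explains why its Legendre transform is not an entropy at fixed density.

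Near the cusp, Eq.~(\ref{eq:normal}) gives
\[
\rho(y_d+s)-\rho_d=-\sigma^2\left[s+e^{-s}-1+o_L(1)\right].
\]
To leading order the two branches are thus the two real branches of the Lambert function. Beyond their meeting point, the real part of $y$ is the slope of $\widehat\Sigma$, and its imaginary part is the frequency of the oscillation in $A$. There the total Betti number is exponentially larger than $e^{N\Sigma(y_d)}$, the value at the cusp. At the sizes where $\chi<0$, this is already true of the odd-dimensional homology.

The results have several limits. We need large $L$, so the example $L=4$, $K=8$ plotted in Ref.~\cite{MT} is not covered. We do not treat $y>(1-\epsilon)\ln L$, densities above $\rho_+$, or the density $\rho_d$ itself. We make no claim for $y<y_0$; since $Z$ has a pole of order proportional to $N$ at $y=0$, we do not expect Theorem~\ref{thm:can} to hold for very small $y$. Finally, we determine the Euler characteristic and not the number of clusters. It would be interesting to know whether the two have the same growth rate exactly where the one-step solution is stable.

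\end{document}
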